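# Compute–Forward over Binary On–Off Fading Channels: Many-User Capacity and Exact Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves converses for compute–forward over the $K$-user binary multiple-access channel with on–off fading and additive noise, where only the receiver knows the fading. The converses hold for all codes and all decoded functions that are injective in each message. Let $c$ be the capacity without fading. If the links fail independently with probability $\mu/K$, the capacity per user tends to $ce^{-\mu}$ for $\mu\le1$ and to $c/(e\mu)$ for $\mu\ge1$, whereas the cut-set bound tends to $c$. For each finite $K$, the sum capacity is found exactly when the links meet an explicit reliability condition. For independent links, computing outperforms decoding every message if and only if at least two links are on more than half the time. Finally, for two users without noise, no fixed number of letters makes the nested linear coding formula tight for all fading probabilities.

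**Index Terms.** Compute–forward, linear codes, fading, multiple-access channel, converse.

## I. Introduction

A shared linear code lets a receiver recover a sum of messages without recovering the messages themselves [1]–[3]. Building on Padakandla and Pradhan [4], Lim, Feng, Pastore, Nazer, and Gastpar [5] extended this strategy to every memoryless multiple-access channel (MAC). For two users, their region combines the computation rates
$$R_k<H(U_k)-H(U_1+U_2\mid Y)$$
with rates at which both messages are decoded. A $K$-user version appears in [6].

Much less is known about optimality. The cut-set bound is tight for a finite-field sum observed in independent additive noise [2]. Otherwise, linear codes treat the mismatch between the channel and the sum as noise, and the cut-set bound largely ignores it. Sen, Lim, and Kim [7] showed that, for natural linear combinations, no decoder improves the rates of the random ensemble. Converses beyond the cut-set bound are known for certain deterministic multicast networks [8] and distributed source coding problems [9], [10].

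Fading is a basic source of mismatch, since transmitters cannot compensate for coefficients they do not know. The closest earlier work is by Khisti, Hern, and Narayanan [11]. They studied a two-user binary adder in which either input is occasionally missing, and obtained upper and lower bounds that do not meet.

We study the $K$-user version of this channel with additive noise. Theorem 1 determines the capacity region to within a per-user gap that is independent of $K$ and vanishes with the largest failure probability of a single link. The whole channel may remain far from an adder, because failures accumulate across users. For independent links, Corollary 1 deduces the sum capacity up to $o(K)$. Theorem 2 gives the exact sum capacity under an explicit reliability condition. For independent links or two users, Theorem 3 identifies exactly when computing is easier than decoding. Theorem 4 shows, for two users without noise, that the formula of [5] needs unboundedly many letters near this threshold.

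The main idea behind Theorem 1 is to reveal a small random sample of each codeword. The sum of the missing symbols then becomes almost memoryless and almost independent of the decoded function. We replace it with independent noise and only afterwards apply the cut-set argument.

Several tools are borrowed. Auxiliary receivers were developed by Gohari and Nair [12]. Removing correlations by revealing random samples is due to Montanari [13] and to Raghavendra and Tan [14]. We also use Marton's transportation inequality [15] and a series for binary entropy familiar from sparse-graph codes [16]. Our layered code follows the idea of Ahlswede and Han [17], whose multi-letter versions have been studied in source coding by Watanabe and coauthors. Its use of repetition resembles Maurer's advantage distillation [18].

Logarithms are to base 2, and $h$ is the binary entropy function. We write $[K]=\{1,\dots,K\}$. A subscript $A\subseteq[K]$ selects the users in $A$, and $-k$ selects all users except $k$. Time is indexed by $i$.

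## II. Problem Statement

There are $K\ge2$ binary inputs, and the channel output is
$$Y=\bigoplus_{k=1}^K G_kX_k\oplus Z .$$
The state $G\in\{0,1\}^K$ has an arbitrary joint pmf, and $Z\sim\mathrm{Bern}(\delta)$ with $0\le\delta<1/2$. States and noise are i.i.d. over time and independent of each other and of the messages. Only the receiver knows the states. Define
$$c=1-h(\delta),\qquad a_J=\mathsf P\{G_k=1\text{ for all }k\in J\},\qquad p_k=a_{\{k\}}.$$

A code of length $n$ consists of

- independent uniform messages $M_k$ of rates $R_k$,
- encoders $x_k^n(m_k)$,
- a function $W=w(M_1,\dots,M_K)$ that is injective in each argument when the others are fixed, and
- a decoder that estimates $W$ from the outputs and states.

The capacity region $\mathcal C$ is the closure of the rate tuples achievable with vanishing average error probability. The sum capacity is denoted by $C_{\rm sum}$.

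**Remark 1.** In [5], $W$ is a linear combination of injective embeddings of the messages into a vector space. Our converses therefore cover every field, every embedding, and all nonzero coefficients. Our schemes compute a sum over $\mathbb F_2$, so all results also hold for the problem of [5] over $\mathbb F_2$.

The cut-set bound is $R_k\le cp_k$. Decoding every message achieves
$$\mathcal R_{\rm MAC}=\Big\{R\ge0:\ \sum_{k\in A}R_k\le c\,\mathsf P\{G_A\neq0\}\text{ for all }A\subseteq[K]\Big\}.$$

## III. Main Results

### A. Many Users

Let $\mathcal R_{\rm TS}$ consist of the nonnegative tuples for which some random subset $J\subseteq[K]$ satisfies
$$R_k\le c\,\mathsf E\big[a_J\mathbf 1\{k\in J\}\big],\qquad k\in[K].$$
This region corresponds to time sharing among groups of users, each group using one linear code.

**Theorem 1 (Approximate Capacity Region).** *Suppose that $p_k\ge1-\epsilon$ for every $k$. The links may be dependent. Let*
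$$\gamma(\epsilon)=\inf_{m\in\mathbb N,\ m\ge8}\Big\{m\epsilon+h\big(\sqrt{2/m}\big)\Big\},$$
*which is $O(\epsilon^{1/3}\log(1/\epsilon))$ as $\epsilon\to0$. Then $\mathcal R_{\rm TS}\subseteq\mathcal C$, and every $R\in\mathcal C$ satisfies*
$$\big((R_k-\gamma(\epsilon))^+\big)_{k\in[K]}\in\mathcal R_{\rm TS}.$$

**Corollary 1 (Many-User Capacity).** *For independent links with arbitrary $p_1,\dots,p_K$,*
$$C_{\rm sum}=c\max_{J\subseteq[K]}|J|\prod_{k\in J}p_k+O(K^{3/4}\log K),$$
*with an absolute implied constant. In particular, if $p_k=1-\mu/K$ for a fixed $\mu\geq 0$, then*
$$\lim_{K\to\infty}\frac{C_{\rm sum}}K=\begin{cases}ce^{-\mu},&\mu\le1,\\[2pt] c/(e\mu),&\mu\ge1.\end{cases}$$

In this limit, it is optimal to activate users until one failure per slot is expected, or until all are active. The receiver discards every slot in which an active user fails. The cut-set bound per user tends to $c$, and the multiple-access rate per user tends to zero.

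### B. Exact Sum Capacity

**Theorem 2 (Reliable Links).** *For an arbitrary state pmf, let*
$$a=a_{[K]},\qquad b=\max_{j\ne k}\mathsf P\{G_k=1,\ G_j=0\}.$$
*If $ca\ge(K+1)b$, then $C_{\rm sum}=Kca$.*

For i.i.d. links with $p>0$, the condition is $cp^{K-1}\ge(K+1)(1-p)$. Without noise, it reduces to $p\ge3/4$ when $K=2$, and it covers $p=1-\mu/K$ for $\mu<0.567$ and large $K$.

### C. Computing Versus Decoding

**Theorem 3 (Threshold).** *Suppose that $K=2$ or that the links are independent. Then $\mathcal C=\mathcal R_{\rm MAC}$ if and only if*
$$\mathsf P\{G_j=G_k\}\le\max\big(\mathsf P\{G_j=0\},\mathsf P\{G_k=0\}\big)\quad\text{for all }j\ne k.\tag{1}$$
*If (1) fails, then $C_{\rm sum}>c\,\mathsf P\{G\ne0\}$. For independent links, (1) says that at most one $p_k$ exceeds $1/2$.*

To compare this threshold with the formula of [5], let $K=2$ and define
$$C^{(m)}=\frac1m\sup\Big\{I(V;Y^m\mid G^m)+H(U_1,U_2\mid V)-2H(U_1+U_2\mid V,Y^m,G^m)\Big\}.$$
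Here $V=(V_1,V_2)$. The supremum is over independent, finitely supported pairs $(U_k,V_k)$, with $U_1,U_2$ in any common abelian group, and over mappings $x_k^m(u_k,v_k)$. Constant $V$ gives the computation sum rate of [5, Theorems 1 and 2] on $m$ channel uses. Constant $U_1,U_2$ gives multiple access.

**Theorem 4 (Unboundedly Many Letters).** *Let $K=2$ and $\delta=0$, with i.i.d. links. If $p>1/2$ and $mp(2p-1)\le(p(1-p))^m$, then*
$$C^{(m)}=1-(1-p)^2<C_{\rm sum}.$$

For every $m$, the hypothesis holds on an interval immediately above $p=1/2$.

**Example 1.** In the channel of [11], the receiver sees $X_1\oplus X_2$, $X_1$, or $X_2$ with probabilities $1-2\epsilon$, $\epsilon$, and $\epsilon$, and wants the sum of the message bits. The rate achieved there is $\max(1-2\epsilon,1/2)$. Theorems 2 and 3 show that this is the capacity for
$$\epsilon\le1/5\qquad\text{and}\qquad 1/3\le\epsilon\le1/2.$$
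For every $m$, the scheme in Section V achieves
$$\frac12+\frac{(1-2\epsilon)^m-2\epsilon^m}{2m}.$$
Taking $m=2$ when $\epsilon\le1/4$, and $m$ large otherwise, improves on the rate of [11] throughout $\sqrt{3/2}-1<\epsilon<1/3$. At $\epsilon=1/4$, it gives $17/32$ in place of $1/2$.

## IV. The Cut-Set Bound Revisited

By an *observation* we mean the output of a memoryless channel whose state is independent of the input and known to the observer. From now on, the entropy of an observation is conditioned on its state, and conditioning on an observation includes its state. Fano's inequality then reads $H(W\mid Y^n)=o(n)$.

For any random variable $T$, injectivity gives $H(M_k\mid T,M_{-k})=H(W\mid T,M_{-k})$. Hence
$$nR_k\le I(M_k;T\mid M_{-k})+H(W\mid T).\tag{2}$$
The choice $T=Y^n$ gives the cut-set bound. We will construct variables $T$ that nearly determine $W$ but reveal less about each message when the others are known.

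Two standard identities will be used throughout. The first is a form of the Csiszár sum identity [19].

**Lemma 1.** *Let $Y$ and $T$ be observations of $X$, and let $(\Omega,X^n)$ be independent of their states and noises. For an input pmf $\nu$, put $g(\nu)=H_\nu(Y)-H_\nu(T)$. Let $\nu_i^\Omega$ be the conditional pmf of $X_i$ given $(\Omega,Y^{i-1},T_{i+1}^n)$. Then*
$$H(Y^n\mid\Omega)-H(T^n\mid\Omega)=\sum_{i=1}^n\mathsf E\,g(\nu_i^\Omega).$$

*Proof.* By memorylessness, the $i$th term equals $H(Y^i,T_{i+1}^n\mid\Omega)-H(Y^{i-1},T_i^n\mid\Omega)$. The sum telescopes. ∎

The second concerns a bit $B$ with bias $\theta=\mathsf E(-1)^B$:
$$H(B)=1-\sum_{j\ge1}\omega_j\theta^{2j},\qquad \omega_j=\frac1{2j(2j-1)\ln2},\qquad\sum_j\omega_j=1.\tag{3}$$
With $\zeta=1-2\delta$, this gives $c=\sum_j\omega_j\zeta^{2j}$. Both $\zeta^{2j}$ and $\theta^{2j}$ are nonincreasing in $j$. Chebyshev's sum inequality therefore gives, for $B$ independent of $Z$,
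$$1-H(B\oplus Z)\ge c\,(1-H(B)).\tag{4}$$

## V. Coding Schemes

### A. One Linear Code per Group

Let the users in $J$ share a binary linear code while the others send zeros. The receiver erases every slot in which a link in $J$ is off. It then sees the sum of the codewords through a binary-input symmetric channel of capacity $ca_J$, which linear codes achieve. Time sharing gives $\mathcal R_{\rm TS}$ and the lower bounds in Corollary 1 and Theorem 2.

### B. A Repetition Layer

**Codebook generation.** Treat $m$ slots as one letter. Users 1 and 2 send
$$X_k^m=V_k\oplus(U_k,\dots,U_k),$$
where $U_k$ is a uniform bit and $V_k$ is uniform on the binary vectors with first coordinate zero. Every other user sends a uniform vector $V_k$.

Each user encodes a private message into its $V_k$ sequence with an independent random codebook. Users 1 and 2 encode a second message into their $U_k$ sequences, using a common random generator matrix and independent uniform dithers.

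**Decoding.** Write $V=(V_1,\dots,V_K)$ and $U=U_1\oplus U_2$. Averaged over the dithers, the $U_k$ sequences are i.i.d. and uniform. By the MAC coding theorem [19], the receiver can decode all private messages at any sum rate below $I(V;Y^m)$ per letter.

It subtracts their contribution and decodes the sum of the second messages at any rate below $I(U;Y^m\mid V)$, by [5, Theorem 1] with uniform inputs. Some realization of the codebooks and dithers does at least as well as the average. For a symmetric two-user channel, the private rates can be equal, as Example 1 requires.

**Rate.** The inputs are uniform, so the chain rule gives the sum rate
$$c\,\mathsf P\{G\ne0\}+\frac{\Gamma_m}m,\qquad \Gamma_m=H(U_1\mid U,V,Y^m)-H(U\mid V,Y^m).\tag{5}$$
Put $z_k=\mathsf P\{G_k=0\}$, $z_{12}=\mathsf P\{G_1=G_2\}$, and $z_0=\mathsf P\{G_1=G_2=0\}$. If $\delta=0$, each entropy in (5) is the probability that the observed linear forms leave the bit undetermined. In that case
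$$\Gamma_m=z_{12}^m-z_1^m-z_2^m+z_0^m.$$

## VI. Proof of Theorem 1 and Corollary 1

### A. Proof of Theorem 1

Fix a sequence of reliable codes and an integer $m\ge8$. Let $O_i$ be the set of links that are off in slot $i$. Then $Y_i=S_i\oplus N_i$, where
$$S_i=\bigoplus_kX_{ki},\qquad N_i=Z_i\oplus\bigoplus_{k\in O_i}X_{ki}.$$
Set $\Omega=(W,S^n)$. Fano's inequality gives $H(W)\le n+o(n)$, so $H(\Omega)\le2n+o(n)$.

**Step 1: Revealing random samples.** Let $F$ consist of $G^n$ and all symbols $X_{ki}$ with $k\in O_i$. Construct $F_1,\dots,F_m$ in the same way, from the same codewords and fresh independent state sequences. For $0\le r\le m$, put
$$Q_r=(F_1,\dots,F_r),\qquad \phi_r=\sum_iH(N_i\mid O_i,Q_r)\in[0,n].$$

Let $F^{\setminus i}$ be the part of $F$ outside slot $i$. Together with the independent noise $Z^{i-1}$, it determines $N^{i-1}$. Therefore
$$\begin{aligned}H(N_i\mid N^{i-1},G^n,Q_r)&\ge H(N_i\mid O_i,Q_r,F^{\setminus i})\\&=H(N_i\mid O_i,Q_r,F_{r+1}^{\setminus i})\\&\ge H(N_i\mid O_i,Q_{r+1}).\end{aligned}$$
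The equality holds because the two tuples have the same law. Summing over $i$ gives $H(N^n\mid G^n,Q_r)\ge\phi_{r+1}$. By data processing,
$$I(N^n;\Omega\mid G^n,Q_r)\le I(F;\Omega\mid Q_r)=I(F_{r+1};\Omega\mid Q_r).$$
Combining these bounds,
$$D_r:=\phi_r-H(N^n\mid\Omega,G^n,Q_r)\le\phi_r-\phi_{r+1}+I(F_{r+1};\Omega\mid Q_r).$$
Over $0\le r<m$, the right sides sum to at most $n+H(\Omega)$. Thus some $r<m$ satisfies
$$D_r\le\frac{3n+o(n)}m.\tag{6}$$
Fix this $r$ and write $Q=Q_r$.

**Step 2: Replacing the missing symbols by noise.** Given $(G^n,Q)$, generate independent bits $\tilde N_i$ with laws $P_{N_i\mid O_i,Q}$, conditionally independently of the messages. Define
$$T=(G^n,\ Q,\ S^n\oplus\tilde N^n).$$
The quantity $D_r$ is the expected relative entropy between the conditional laws of $N^n$ and $\tilde N^n$ given $(\Omega,G^n,Q)$.

Marton's inequality [15] states that a pmf $P$ on $\{0,1\}^n$ and a product pmf $\tilde P$ admit a coupling with expected Hamming distance at most
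$$\sqrt{\tfrac12\,n\ln2\cdot D(P\|\tilde P)}.$$
Apply it for each value of $(\Omega,G^n,Q)$. By (6) and Jensen's inequality, $N^n$ and $\tilde N^n$ can be coupled to differ in an expected fraction at most $\sqrt{2/m}\le1/2$ of the slots, for large $n$.

This coupling preserves the laws of both $(W,T)$ and $(W,G^n,Y^n)$. Moreover, $T$ and $N^n\oplus\tilde N^n$ determine $(G^n,Y^n)$. Hence
$$H(W\mid T)\le H(N^n\oplus\tilde N^n)+H(W\mid Y^n)\le n\,h\big(\sqrt{2/m}\big)+o(n).\tag{7}$$
The left side depends only on the law of $(W,T)$, so we may return to the original, conditionally independent $\tilde N^n$.

**Step 3: Applying the cut-set argument.** On average, $Q$ reveals at most $r\epsilon n$ bits of user $k$. Thus
$$I(M_k;T\mid M_{-k})\le r\epsilon n+\sum_i\Big[H(X_{ki}\oplus\tilde N_i\mid O_i,Q)-H(\tilde N_i\mid O_i,Q)\Big].\tag{8}$$

Given $Q=q$, the messages remain independent, because each revealed symbol constrains only one message. Fix $i$ and $q$, and let $\theta_l$ be the conditional bias of $X_{li}$. Given also $O_i=O$, the bias of $\tilde N_i$ is $\zeta\prod_{l\in O}\theta_l$. By (3), the corresponding entropy difference in (8) is
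$$\sum_j\omega_j\zeta^{2j}\,(1-\theta_k^{2j})\prod_{l\in O}\theta_l^{2j}.\tag{9}$$

Construct a random set $J$ as follows. Draw $j$ with probability $\omega_j\zeta^{2j}/c$, and then include each user $l$ independently with probability $1-\theta_l^{2j}$. If $k\notin O$, expression (9) equals
$$c\,\mathsf P\{k\in J,\ J\cap O=\emptyset\}.$$
If $k\in O$, it is at most 1, and this case has probability at most $\epsilon$.

Now average over a uniform $i$, over $Q$, and over $O_i$. The law of $J$ depends on neither $k$ nor $O_i$. Equations (2), (7), and (8) give, simultaneously for all $k$,
$$R_k\le c\,\mathsf E\big[a_J\mathbf 1\{k\in J\}\big]+m\epsilon+h\big(\sqrt{2/m}\big)+o(1).$$
Since $\mathcal R_{\rm TS}$ is compact, we may let $n\to\infty$ and take the infimum over $m$. ∎

### B. Proof of Corollary 1

For independent links, increasing each $p_k$ to some $p_k'>0$ cannot shrink $\mathcal C$. To simulate the old channel, multiply every symbol of user $k$ by an independent $\mathrm{Bern}(p_k/p_k')$ mask known to the receiver. Some fixed choice of masks has error probability no larger than the average.

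Take $\epsilon=K^{-3/4}$ and $p_k'=\max(p_k,1-\epsilon)$. Split any set $J$ into its unchanged users $J_1$ and its changed users $J_2$. Then
$$|J|\prod_{k\in J}p_k'\le|J_1|a_{J_1}+|J_2|e^{-\epsilon|J_2|}\le\max_{J'}|J'|a_{J'}+K^{3/4}.$$
Sum the bounds of Theorem 1 for the improved channel. Choosing $m=8\lceil\sqrt K\rceil$ gives $K\gamma(\epsilon)=O(K^{3/4}\log K)$, which proves the first claim. For $p_k=1-\mu/K$, division by $K$ gives the limit $c\max_{0\le x\le1}xe^{-\mu x}$. ∎

## VII. Proof of Theorem 2

Let $\mathcal A$ be the set of slots in which all links are on. For each user $j$, define
$$d_j=na-H\big((X_{ji}\oplus Z_i)_{i\in\mathcal A}\big).$$
We will prove that, for every $k$,
$$nR_k\le nca-d_k+\frac1K\sum_jd_j+o(n).\tag{10}$$
Summing (10) over $k$ proves the converse.

**Step 1: The auxiliary receiver.** Fix $k$ and define an observation $T$ by the following rules.

- If $G_k=0$, it shows $Y$.
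- If $G_k=1$ and some other link is off, it shows nothing.
- If all links are on, it shows $Y$. In an independently selected part of these slots, of total probability $Kb\le a$, it also shows $X_{-k}$.

Given $M_{-k}$, only the slots in $\mathcal A$ carry information about $M_k$. Hence
$$I(M_k;T^n\mid M_{-k})=nca-d_k.\tag{11}$$

**Step 2: Comparison with the actual receiver.** Let $u$ be the uniform pmf on $\mathbb F_2^K$, and put $\tilde S=\bigoplus_jX_j\oplus Z$. The function
$$\Delta(\nu)=K-1-H_\nu(X_{-k}\mid\tilde S)$$
is nonnegative and convex in $\nu$, and it vanishes at $u$. With $g$ as in Lemma 1,
$$\bar g(\nu):=g(\nu)-g(u)=Kb\,\Delta(\nu)-\sum_{O\ne\emptyset,\ k\notin O}\mathsf P(O)\Big[1-H_\nu\Big(\tilde S\oplus\bigoplus_{l\in O}X_l\Big)\Big],$$
where $\mathsf P(O)$ is the probability that exactly the links in $O$ are off.

If $j=\max O$, conditioning shows that the bracket lies between zero and
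$$\Delta_j=1-H_\nu\big(X_j\mid\tilde S,(X_l)_{l<j,\,l\ne k}\big).$$
The sets $O$ with $\max O=j$ and $k\notin O$ have total probability at most $b$. The chain rule gives $\sum_{j\ne k}\Delta_j=\Delta$. Therefore
$$(K-1)b\,\Delta(\nu)\le\bar g(\nu)\le Kb\,\Delta(\nu).\tag{12}$$

Let $\nu_i$ be the pmf in Lemma 1 for constant $\Omega$. It is the conditional mean of $\nu_i^W$. By (12) and Jensen's inequality,
$$\mathsf E\,\bar g(\nu_i^W)\ge(K-1)b\,\mathsf E\,\Delta(\nu_i)\ge\frac{K-1}K\,\mathsf E\,\bar g(\nu_i).$$
Applying Lemma 1 with and without $W$, and using $H(Y^n)\le nH_u(Y)$, we obtain
$$\begin{aligned}H(W\mid T^n)&=I(W;Y^n)-I(W;T^n)+o(n)\\&=\sum_i\mathsf E\big[\bar g(\nu_i)-\bar g(\nu_i^W)\big]+o(n)\\&\le\frac1K\big[H(Y^n)-H(T^n)-ng(u)\big]+o(n)\\&\le\frac1K\big[nH_u(T)-H(T^n)\big]+o(n).\end{aligned}\tag{13}$$

**Step 3: Using the independence of the users.** Under i.i.d. uniform inputs and given the states, all bits shown by $T^n$ are independent. They are also uniform, except in slots where every link is off and only noise is shown. The last bracket in (13) is therefore the relative entropy of the law of $T^n$ from its law under uniform inputs.

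Let $F$ contain the symbols $X_{-k}$ shown by $T^n$, together with all $X_{ji}$ for which $G_{ki}=0$ and $G_{ji}=1$. Given the states, $T^n$ is generated from $(F,\tilde S_{\mathcal A})$ and independent noise. User $j\ne k$ contributes to $F$ an erasure observation $X_j^{(t_j)}$, with reveal probability
$$t_j\le(K+1)b\le ca.$$

The messages are independent, and $H(\tilde S_{\mathcal A}\mid F)\ge H(\tilde S_{\mathcal A}\mid M_{-k})=na-d_k$. Data processing for relative entropy thus gives
$$nH_u(T)-H(T^n)\le d_k+\sum_{j\ne k}\big[nt_j-H(X_j^{(t_j)})\big].$$
By (4), every bit $B$ satisfies $t_j(1-H(B))\le a(1-H(B\oplus Z))$. Lemma 1, applied to these two observations of user $j$, yields $nt_j-H(X_j^{(t_j)})\le d_j$.

The last bracket in (13) is therefore at most $\sum_jd_j$. Together with (2) and (11), this proves (10). ∎

## VIII. Proofs of Theorems 3 and 4

### A. Proof of Theorem 3

**Achievability.** Suppose that (1) fails for users 1 and 2, so that $z_{12}>\max(z_1,z_2)$. We show that $\Gamma_m>0$ in (5) for large $m$.

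Given $V$, the receiver has $m$ independent observations of $G_1U_1\oplus G_2U_2\oplus Z$. Flipping $U_1$, $U_2$, or both gives the single-slot Bhattacharyya coefficient
$$\beta_s=z_s+(1-z_s)\,2\sqrt{\delta(1-\delta)},\qquad s\in\{1,2,12\},$$
respectively. Thus $\beta_{12}>\beta:=\max(\beta_1,\beta_2)$.

By the union bound, $U$ can be estimated with error probability at most $2\beta^m$. Fano's inequality gives $H(U\mid V,Y^m)=O(m\beta^m)$.

Given $U$ and $V$, estimating $U_1$ is a symmetric binary hypothesis test. By Chernoff's theorem [20, Section 11.9], the $m$th root of its minimum error probability tends to $\beta_{12}$. The conditional entropy $H(U_1\mid U,V,Y^m)$ is at least twice this probability. Hence $\Gamma_m>0$ for large $m$.

**Converse.** Assume (1). For $B\subseteq[K]$, define $\chi(B)=\mathsf E(-1)^{\sum_{l\in B}G_l}$. Every nonempty set $A$ contains a user $k$ such that
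$$\chi(B)\le\chi(B\setminus\{k\})\quad\text{for all }B\subseteq A.\tag{14}$$
For independent links, choose $k$ with the largest $p_k$, so that all other factors $1-2p_l$ are nonnegative. For $K=2$, the only nontrivial requirement is $\chi(\{1,2\})\le\max(\chi(\{1\}),\chi(\{2\}))$, which is (1).

Let $Y_A=\bigoplus_{l\in A}G_lX_l\oplus Z$, and put $A'=A\setminus\{k\}$. For any input pmf $\nu$, let $B_j$ be the support of the modulo-two sum of $2j$ independent samples from $\nu$. Expanding the powers in (3) gives
$$H_\nu(Y_A)=1-\sum_j\omega_j\zeta^{2j}\,\mathsf E\,\chi(A\cap B_j).$$
By (14), $H_\nu(Y_A)\ge H_\nu(Y_{A'})$. Lemma 1 with $\Omega=(W,M_{A^c})$ therefore gives $H(Y_A^n\mid\Omega)\ge H(Y_{A'}^n\mid\Omega)$. Consequently,
$$\begin{aligned}H(M_A\mid Y_A^n)&\overset{(a)}\le H(M_A\mid Y_A^n,\Omega)+o(n)\\&=H(M_A\mid\Omega)-H(Y_A^n\mid\Omega)+nh(\delta)+o(n)\\&\overset{(b)}\le H(M_{A'}\mid\Omega)-H(Y_{A'}^n\mid\Omega)+nh(\delta)+o(n)\\&=H(M_{A'}\mid Y_{A'}^n,\Omega)+o(n)\\&\le H(M_{A'}\mid Y_{A'}^n)+o(n).\end{aligned}$$
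In (a), $M_{A^c}$ is independent of $(M_A,Y_A^n)$, and $(M_{A^c},Y_A^n)$ determines $Y^n$, so Fano's inequality applies. Step (b) uses the entropy comparison above and the fact that $(M_{A'},\Omega)$ determines $M_k$.

Induction on $|A|$ gives $H(M_A\mid Y_A^n)=o(n)$ for every $A$. It follows that
$$n\sum_{k\in A}R_k\le I(M_A;Y_A^n)+o(n)\le nc\,\mathsf P\{G_A\ne0\}+o(n).\qquad∎$$

### B. Proof of Theorem 4

Write $W=U_1+U_2$. The expression inside the supremum defining $C^{(m)}$ equals
$$I(X_1^m,X_2^m;Y^m)+H(U_1\mid W,V,Y^m)-H(W\mid V,Y^m).$$
Its first term is at most $m(1-(1-p)^2)$, and this value of the expression is attained with constant $U_1,U_2$. After conditioning on $V$, it suffices to prove, for independent $U_1,U_2$, that
$$H(U_1\mid W,Y^m)\le H(W\mid Y^m).\tag{15}$$

Put $b=p(1-p)$ and $\Xi=H(X_1^m)+H(X_2^m)$. For each state sequence, let $L_k$ be the conditional entropy of $U_k$ given those symbols of $X_k^m$ whose link is on.

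Let $T$ reveal $X_1$ with probability $2b$. Since $p^2\ge b$ and $H(X_1\oplus X_2)+H(X_2)\ge H(X_1)$, every input pmf satisfies $H_\nu(Y)\ge H_\nu(T)$. By Lemma 1,
$$H(U_1\mid W,Y^m)=H(U_1\mid W)-H(Y^m\mid W)\le H(U_1\mid W,T^m)\le H(U_1\mid T^m).$$

Erasure patterns with reveal probabilities $p$ and $2b$ can be coupled to differ with probability at most $m(p-2b)=mp(2p-1)$. Changing the pattern changes the conditional entropy of $U_1$ by at most $H(X_1^m)$. Hence
$$H(U_1\mid W,Y^m)\le\mathsf EL_1+mp(2p-1)H(X_1^m).$$
The left side equals $H(U_2\mid W,Y^m)$. Averaging with the corresponding bound for user 2 gives
$$H(U_1\mid W,Y^m)\le\tfrac12\mathsf E[L_1+L_2]+\tfrac12mp(2p-1)\,\Xi.\tag{16}$$

For each state sequence, conditioning on $U_2$ or on $U_1$ shows that the entropy of $W$ given the output is at least $\max(L_1,L_2)$. Consider the two sequences in which only link 1, or only link 2, is on throughout. Each has probability $b^m$, and their values of $L_1-L_2$ differ by $\Xi$. Thus $\mathsf E|L_1-L_2|\ge b^m\Xi$, and
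$$H(W\mid Y^m)\ge\tfrac12\mathsf E[L_1+L_2]+\tfrac12b^m\,\Xi.\tag{17}$$
The hypothesis, (16), and (17) prove (15). The strict inequality $C_{\rm sum}>1-(1-p)^2$ follows from Theorem 3. ∎

## IX. Concluding Remarks

With many independently fading binary links, the mismatch penalty paid by linear codes is unavoidable to first order in $K$, even if the receiver may decode a nonlinear function. With finitely many users, a single linear code is exactly sum-rate optimal under the condition of Theorem 2. The threshold at which computation starts to help is, however, missed by every fixed-letter version of the two-user formula.

Several cases remain open. We have not determined the exact capacity between the regimes of Theorems 2 and 3, which in Example 1 is the interval $1/5<\epsilon<1/3$. For a fixed $p\in(1/2,1)$, Corollary 1 shows that the sum capacity is $o(K)$ but does not decide whether it is bounded. Finally, Theorems 1 and 3 rely on the binary series (3), and we make no claim for larger alphabets.
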